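# Optimal Budgeted Selection Sampling: Every $f$-Divergence and Every Convex Runtime Cost at Once

Claude

*Autonomous unpublished manuscript*

**Abstract.** Optimal Budgeted Rejection Sampling (OBRS) minimizes every $f$-divergence to a target among rejection samplers with a given *mean* number of draws. We extend this theorem to arbitrary spaces, to all adaptive samplers that return one of their draws, and to any combination of bounds on the tail probabilities and expected overruns of the runtime. One explicit sampler minimizes every $f$-divergence under such a budget. Among the samplers that do so, it also minimizes every nondecreasing convex cost of the runtime. Under the original budget, apart from degenerate cases, it has the output law and mean cost of OBRS and a strictly smaller runtime variance. Its runtime is then bounded whenever the likelihood ratio is bounded away from zero. We also determine all cost functions for which a bound on the expected cost always admits a sampler that is optimal for every $f$.

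## 1 INTRODUCTION

A generative model $\widehat P$ can be moved closer to a target $P$ by drawing several samples and returning only one. Discriminator Rejection Sampling (Azadi et al., 2019) does this with a learned likelihood ratio. Verine et al. (2024) asked which acceptance function is best when $K$ draws are allowed on average. Their main theorem states that, on a finite space, a clipped likelihood ratio is optimal for all $f$-divergences together. They call the resulting method OBRS.

That theorem controls only the mean of the runtime. The runtime of OBRS is geometric, so it has variance $K(K-1)$ and, for $K>1$, exceeds any deadline with positive probability. A realistic budget may instead read "3 draws on average, more than 6 at most once in a hundred calls, and never more than 10".

**Question 1.** *Which budgets admit one sampler that is optimal for every $f$-divergence, and what is that sampler?*

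Moreover, many samplers share the output law and the mean cost of OBRS, and their runtimes can be very different.

**Question 2.** *Among the samplers of optimal quality, is one the fastest for every convex cost?*

Our contributions are as follows.

- We introduce Optimal Budgeted Selection Sampling (OBSS). Under any family of tail and overrun constraints, it minimizes every $f$-divergence, and then every nondecreasing convex cost of the runtime (Theorem 1).
- We characterize the attainable output laws and compute the least expected overrun of each (Theorem 2). This gives a strict improvement over OBRS under its own budget (Corollary 3). We also compute the optimal Precision-Recall curve (Theorem 4).
- We classify the cost functions that admit a sampler optimal for every $f$ (Theorem 5), and show that the one sample OBSS keeps in memory is needed (Proposition 6).

**Notation:** $\mathcal X$ is any measurable space. As in Verine et al. (2024), we assume $P\ll\widehat P$. We write $r=dP/d\widehat P$, $M=\operatorname{ess\,sup}r\in[1,\infty]$ and $\bar t=\widehat P(r>0)$. For a law $Q\ll\widehat P$ we write $q=dQ/d\widehat P$. Derivatives are right derivatives, and $0\cdot\infty=0$.

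## 2 BACKGROUND

### 2.1 $f$-divergences, Precision and Recall

Let $f:(0,\infty)\to\mathbb R$ be convex with $f(1)=0$, and put $f(0)=f(0+)$. Define
$$D_f(P\|Q)=\int q\,f(r/q)\,d\widehat P,$$
where the integrand is $r\lim_{x\to\infty}f(x)/x$ when $q=0$. The Precision-Recall curve (Sajjadi et al., 2018; Simon et al., 2019) consists of the points $(\alpha_\lambda,\alpha_\lambda/\lambda)$ for $\lambda>0$, where
$$\alpha_\lambda(Q)=\int\min(\lambda r,q)\,d\widehat P .$$
The quantity $\min(\lambda,1)-\alpha_\lambda(Q)$ is itself an $f$-divergence, with $f(x)=\min(\lambda,1)-\min(\lambda x,1)$.

Let $\ell_Q$ be the nonincreasing rearrangement of $q$ on $(0,1)$. The *concentration curve* of $Q$ is
$$L_Q(t)=\int_0^t\ell_Q=\sup\Big\{\int\phi\,dQ:\ 0\le\phi\le1,\ \int\phi\,d\widehat P=t\Big\}. \tag{1}$$
For $X\sim\widehat P$ and an independent uniform $\zeta$, the *$Q$-rank* of $X$ is
$$V=\widehat P\big(q>q(X)\big)+\zeta\,\widehat P\big(q=q(X)\big).$$
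It is uniform on $[0,1]$, and $q(X)=\ell_Q(V)$ almost surely (Rüschendorf, 2009). By the Neyman–Pearson lemma, $\phi_t(x)=\mathbb P(V\le t\mid X=x)$ attains the supremum in (1). We abbreviate $R=L_P$.

### 2.2 Rejection and selection sampling

Let $X_1,X_2,\dots$ be i.i.d. with law $\widehat P$, and let $\xi$ be an independent random seed. A *sampler* consists of:

- an almost surely finite stopping time $\tau\ge1$ for $\mathcal F_n=\sigma(\xi,X_1,\dots,X_n)$, called its *runtime*;
- an $\mathcal F_\tau$-measurable index $J\le\tau$.

Its *output law* $Q$ is the law of $X_J$, and always satisfies $Q\ll\widehat P$.

OBRS returns the first accepted draw, with acceptance function and output density
$$a_O=\min(\kappa r/K,1),\qquad q_O=\min(\kappa r,K), \tag{2}$$
where $\kappa$ normalizes $q_O$. Verine et al. attribute this acceptance function to Grover et al. (2018).

**Mean budgets:** Every sampler satisfies $\mathbb E\tau\ge\operatorname{ess\,sup}q$ (Letac, 1975, for $J=\tau$; Goc and Flamich, 2024). Flamich and Wells (2024) deduce that clipping is optimal in total variation among all samplers on a Polish space. Chen et al. (2026) use the KL optimality of OBRS in reinforcement learning. These results optimize nothing about the runtime beyond its mean.

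**A fixed number of draws:** Block and Polyanskiy (2023) give minimax rates for selecting among $N$ draws. Uniform Race (Shin et al., 2026) attains the best tuned rejection bound without tuning and dominates importance resampling in every $f$-divergence; see also Kurennoy et al. (2026). The laws attainable from $N$ draws are described by Border's theorem (Border, 1991; Hart and Reny, 2015). The optimal total variation appears in work on speculative decoding (Khisti et al., 2024; Hu et al., 2025; Bullo et al., 2026).

**Ideas we borrow:** Submodular constraints are known to admit a common minimizer for all separable convex objectives of this kind (Huber and Strassen, 1973; Fujishige, 1980). With Border's theorem, this already gives the deadline-only case of Theorem 1(i), which we do not claim as new.

Minimizing all expected overruns at once is the optimality property of Root's Skorokhod embedding (Root, 1969; Rost, 1976; Dinges, 1974, in discrete time). There one stops a given process, whereas here the sampler also chooses which past draw to return. Time-dependent barriers are standard in distribution-constrained stopping (Beiglböck et al., 2018). Our scores use the martingale coupling of Jourdain and Margheriti (2020).

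## 3 OPTIMAL BUDGETED SELECTION SAMPLING (OBSS)

### 3.1 Optimal sampler

A *budget* is a pair of sequences $s_n\in[0,1]$ and $b_n\in[0,\infty]$. We study the problem
$$\min\ D_f(P\|Q)\quad\text{s.t.}\quad \mathbb P(\tau>n)\le s_n,\quad \mathbb E(\tau-n)_+\le b_n\quad\text{for all }n\ge1. \tag{3}$$
The values $s_n=1$ and $b_n=\infty$ impose nothing. The OBRS budget $\mathbb E\tau\le K$ is $b_1=K-1$.

The budget enters the solution through one function. For $t\in[0,1]$, set
$$u_0(t)=1,\qquad u_n(t)=\min\{s_n,(1-t)u_{n-1}(t)\},\qquad g_n(t)=t\sum_{0\le m<n}u_m(t), \tag{4}$$
where $n=\infty$ is allowed in $g_n$. Then define
$$G(t)=\min\Big\{g_\infty(t),\ \inf_{n\ge1}\big(g_n(t)+b_nt\big)\Big\}. \tag{5}$$
The function $G$ is concave and nondecreasing, with $G(0)=0$ and $G(1)=1$ (Appendix A).

| Budget | $G(t)$ |
|---|---|
| $\mathbb E\tau\le K$ | $\min\{Kt,1\}$ |
| $\tau\le N$ | $1-(1-t)^N$ |
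| $\mathbb E\tau\le K$ and $\tau\le N$ | $\min\{Kt,\ 1-(1-t)^N\}$ |
| $\mathbb E\tau\le K$ and $\mathbb P(\tau>N)\le\delta$ | $\min\{Kt,\ 1-(1-t)^N+\delta,\ 1\}$ |

The curve $R$ is an increasing bijection from $[0,\bar t]$ to $[0,1]$. Let $\Phi$ be the greatest convex minorant of $G\circ R^{-1}$ on $[0,1]$, and set
$$q^\star(x)=\begin{cases} r(x)\,\Phi'\big(P(r>r(x))\big)&\text{if }r(x)>0,\\[3pt] \dfrac{1-G(\bar t)}{1-\bar t}&\text{if }r(x)=0.\end{cases} \tag{6}$$
The second line is needed only when $\bar t<1$.

**Theorem 1 (Optimal Sampler).** *For every budget and every $P\ll\widehat P$, formula (6) is the density of a law $Q^\star$. There is a sampler, OBSS, that meets the budget, stores one past draw, and has output law $Q^\star$. Let $\tau^\star$ be its runtime. Consider any sampler that meets the budget, with output law $Q$ and runtime $\tau$.*

*(i) For every $f$, we have $D_f(P\|Q^\star)\le D_f(P\|Q)$.*

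*(ii) Suppose that $D_f(P\|Q)=D_f(P\|Q^\star)<\infty$ for one strictly convex $f$. Then $\mathbb E\,c(\tau^\star)\le\mathbb E\,c(\tau)$ for every nondecreasing convex $c$.*

Three remarks relate this to the theorem of Verine et al.

- Under a mean budget, (6) reduces to (2) (Corollary 3). The single constant of OBRS is replaced in general by the slope of $\Phi$.
- The sampler depends on neither $f$ nor $c$.
- The squared Hellinger distance is always finite and comes from a strictly convex $f$. Part (ii) therefore compares OBSS with every other sampler satisfying (i).

### 3.2 Improvement in runtime

Theorem 1 rests on an exact description of the cost of producing any given law.

**Theorem 2 (Attainable Laws and Least Runtime).** *A law $Q\ll\widehat P$ is the output of a sampler meeting the budget if and only if $L_Q\le G$. In that case, the least value of $\mathbb E(\tau-n)_+$ over all such samplers is*
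$$h_n(Q)=\sup_{0<t\le1}\frac{L_Q(t)-g_n(t)}{t}, \tag{7}$$
*and a single sampler, storing one past draw, attains these values for all $n\ge1$.*

With no constraints, $g_n(t)=1-(1-t)^n$. The case $n=1$ is then the known bound $\mathbb E\tau\ge\operatorname{ess\,sup}q$. Taking $Q=P$ gives an exact sampler that minimizes $\mathbb E\tau^p$ for all $p\ge1$ at once.

**Corollary 3 (Comparison with OBRS).** *Take the budget $\mathbb E\tau\le K$, where $1/\bar t<K\le M$. Then OBSS has the same output law as OBRS, and $\mathbb E\tau^\star=K$. For every $n\ge2$,*
$$\mathbb E(\tau^\star-n)_+<K(1-1/K)^n=\mathbb E(\tau_{\rm OBRS}-n)_+ .$$
*In particular, $\operatorname{Var}\tau^\star<K(K-1)$. If $r\ge\mu>0$ almost everywhere, then almost surely*
$$\tau^\star\le1+\left\lceil\frac{\log(1/\mu)}{\log\frac{K-\mu}{K-1}}\right\rceil .$$

On a finite space where $P$ has full support, the OBRS law can thus be produced exactly, at the same mean cost, within a finite deadline.

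### 3.3 Improvement in Precision and Recall

**Theorem 4 (Optimal Precision-Recall Curve).** *For every $\lambda>0$, the largest precision attainable within the budget is*
$$\alpha_\lambda(Q^\star)=\inf_{0\le t\le1}\big\{G(t)+\lambda(1-R(t))\big\}. \tag{8}$$

For $G(t)=\min(Kt,1)$, the right side is $\min\{1,K\alpha_{\lambda/K}(\widehat P)\}$. This is the $K$-fold scaling of precision found by Verine et al. For any budget, the least total variation error is $1-\alpha_1(Q^\star)$.

### 3.4 Implementing OBSS

OBSS gives each draw an independent random score, keeps the draw of lowest score, and stops when that score is below a threshold. For a sequence $\sigma$, write $u^\sigma_n$ and $g^\sigma_\infty$ for the functions in (4) with $\sigma$ in place of $s$. Define
$$\theta_n=\min\{t\in[0,1]:(1-t)u^\sigma_{n-1}(t)\le\sigma_n\}. \tag{9}$$

**Algorithm 1 (OBSS).**

1. Compute $Q^\star$ from (6), and set $\sigma_n=h_n(Q^\star)-h_{n+1}(Q^\star)$.
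2. Compute the thresholds (9), and the scoring rule of Lemma A.4 for $Q^\star$ and $g^\sigma_\infty$.
3. For $n=1,2,\dots$, draw and score $X_n$, and keep the draw of lowest score so far. Return the kept draw as soon as its score is at most $\theta_n$.

Step 1 assumes that $q^\star$ is bounded, which holds whenever the budget bounds the mean. Appendix B.1 gives $\sigma$ in the remaining case.

## 4 WHICH COSTS ADMIT A UNIVERSAL OPTIMUM

Problem (3) allows two kinds of constraints. We now determine what happens for an arbitrary constraint $\mathbb E\,c(\tau)\le B$.

A *cost* is a nondecreasing, nonconstant function $c:\{1,2,\dots\}\to[0,\infty)$ with $c(1)=0$. Call it *universal* if, for every $B>0$ and every pair $P\ll\widehat P$ on any space, one sampler minimizes all $f$-divergences subject to $\mathbb E\,c(\tau)\le B$.

**Theorem 5 (Universal Costs).** *A cost is universal if and only if*
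$$c(m)=w\,\mathbf 1\{m>n\}\qquad\text{or}\qquad c(m)=w\left\lceil\frac{(m-n)_+}{d}\right\rceil$$
*for some $w>0$ and integers $n,d\ge1$. Every other cost fails on a three-point space.*

A universal cost therefore grants $n$ free draws. It then charges either a single penalty, or a flat fee for each batch of $d$ further draws. The OBRS budget is the case $n=d=1$. Under a bound on $\mathbb E\tau^2$, for example, the best sampler depends on $f$ in general.

The memory of OBSS cannot be removed either.

**Proposition 6 (One Stored Draw Is Needed).** *There is a pair $P\ll\widehat P$ on three points for which no sampler minimizes all $f$-divergences within the class of samplers with $\tau\le2$ and $J=\tau$.*

## 5 WORKED EXAMPLES

**Two points.** Let $\widehat P=(0.5,0.5)$, $P=(0.95,0.05)$ and $K=1.8$. Both methods output $(0.9,0.1)$. Formula (7) gives $h_n=(2^{1-n}-0.2)_+$. OBSS therefore uses $1,2,3,4$ draws with probabilities $0.5,\ 0.25,\ 0.2,\ 0.05$.

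**A power density.** Let $\widehat P$ be uniform on $[0,1]$ and $r(x)=Kx^{K-1}$, with an integer budget $K\ge2$. Both methods are exact. Here $R(t)=1-(1-t)^K$, so $h_K=0$ and OBSS always uses $K$ draws.

| Example | Method | Mean draws | Variance | Maximum draws |
|---|---|---|---|---|
| Two points | OBRS | 1.8 | 1.44 | unbounded |
| | OBSS | 1.8 | **0.86** | **4** |
| Power density | OBRS | $K$ | $K(K-1)$ | unbounded |
| | OBSS | $K$ | **0** | $\boldsymbol K$ |

## 6 CONCLUSION AND FUTURE WORK

Optimality for all $f$-divergences persists under any combination of tail and overrun constraints. It can be achieved together with the least runtime for all nondecreasing convex costs. For a single expected-cost constraint, Theorem 5 says exactly when optimality for all $f$ is possible.

Our results assume that $r$ and its one-dimensional law under $\widehat P$ are known. OBRS needs only one number derived from that law, and Uniform Race needs none. We have not analyzed the effect of estimating these quantities with a discriminator. Another open direction is to train a generator directly against (8).

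## References

- Azadi, S., Olsson, C., Darrell, T., Goodfellow, I., and Odena, A. (2019). Discriminator rejection sampling. *ICLR*.
- Beiglböck, M., Eder, M., Elgert, C., and Schmock, U. (2018). Geometry of distribution-constrained optimal stopping problems. *Probab. Theory Relat. Fields*, 172.
- Block, A. and Polyanskiy, Y. (2023). The sample complexity of approximate rejection sampling with applications to smoothed online learning. arXiv:2302.04658.
- Border, K. (1991). Implementation of reduced form auctions: a geometric approach. *Econometrica*, 59.
- Bullo, M., Liu, Y., Güner, Ö. S., Mukherjee, A., and Gündüz, D. (2026). Rank-aware speculative sampling for diffusion draft trees. arXiv:2610.02251.
- Chen, Z., Liu, H., Zhou, Y., Zheng, H., and Chen, B. (2026). Jackpot: optimal budgeted rejection sampling for extreme actor-policy mismatch reinforcement learning. arXiv:2602.06107.
- Dinges, H. (1974). Stopping sequences. *Séminaire de Probabilités VIII*.
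- Flamich, G. and Wells, L. (2024). Some notes on the sample complexity of approximate channel simulation. arXiv:2405.04363.
- Fujishige, S. (1980). Lexicographically optimal base of a polymatroid with respect to a weight vector. *Math. Oper. Res.*, 5.
- Goc, D. and Flamich, G. (2024). On channel simulation with causal rejection samplers. arXiv:2401.16579.
- Grover, A. et al. (2018). Variational rejection sampling. *AISTATS*.
- Hart, S. and Reny, P. (2015). Implementation of reduced form mechanisms: a simple approach and a new characterization. *Econ. Theory Bull.*, 3.
- Hu, Z. et al. (2025). Towards optimal multi-draft speculative decoding. *ICLR*.
- Huber, P. and Strassen, V. (1973). Minimax tests and the Neyman–Pearson lemma for capacities. *Ann. Statist.*, 1.
- Jourdain, B. and Margheriti, W. (2020). A new family of one dimensional martingale couplings. *Electron. J. Probab.*, 25.
- Khisti, A. et al. (2024). Multi-draft speculative sampling: canonical decomposition and theoretical limits. arXiv:2410.18234.
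- Kurennoy, A., Yarullin, R., and Reid, F. (2026). Metropolis-Hastings dominates importance resampling for policy composition. arXiv:2610.03480.
- Letac, G. (1975). On building random variables of a given distribution. *Ann. Probab.*, 3.
- Liese, F. and Vajda, I. (2006). On divergences and informations in statistics and information theory. *IEEE Trans. Inf. Theory*, 52.
- Root, D. H. (1969). The existence of certain stopping times on Brownian motion. *Ann. Math. Statist.*, 40.
- Rost, H. (1976). Skorokhod stopping times of minimal variance. *Séminaire de Probabilités X*.
- Rüschendorf, L. (2009). On the distributional transform, Sklar's theorem, and the empirical copula process. *J. Statist. Plann. Inference*, 139.
- Sajjadi, M. et al. (2018). Assessing generative models via precision and recall. *NeurIPS*.
- Shin, S., Pang, J., and Jun, K.-S. (2026). Uniform Race: parameter-free approximate rejection sampling. arXiv:2609.34639.
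- Simon, L., Webster, R., and Rabin, J. (2019). Revisiting precision and recall definition for generative model evaluation. *ICML*.
- Verine, A., Pydi, M. S., Negrevergne, B., and Chevaleyre, Y. (2024). Optimal budgeted rejection sampling for generative models. *AISTATS*. arXiv:2311.00460.

# Supplementary Materials

## A Preliminary Lemmas

**Lemma A.1 (Upper bound).** *Consider a sampler and a set $A$ with $t=\widehat P(A)$. Put $y_m=\mathbb P(\tau>m,\ X_1,\dots,X_m\notin A)$, so that $y_0=1$. Then*
$$Q(A)\le t\sum_{m\ge0}y_m,\qquad y_m\le\min\{\mathbb P(\tau>m),\,(1-t)y_{m-1}\}. \tag{10}$$
*If the sampler meets the tail constraints $s$, then $Q(A)\le g_\infty(t)$, and $Q(A)\le g_n(t)+t\,\mathbb E(\tau-n)_+$ for all $n\ge1$.*

*Proof.* The event defining $y_m$ belongs to $\mathcal F_m$, so it is independent of $X_{m+1}$. Hence $ty_m$ is the probability that draw $m+1$ is made and is the first to fall in $A$. The output can lie in $A$ only if this happens for some $m$, which gives the first inequality. The same independence gives $y_m\le(1-t)y_{m-1}$.

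Under the tail constraints, induction gives $y_m\le u_m(t)$. Finally,
$$\sum_{m\ge n}y_m\le\sum_{m\ge n}\mathbb P(\tau>m)=\mathbb E(\tau-n)_+ .\qquad∎$$

**Lemma A.2 (Thresholds).** *Let $\sigma_n\in[0,1]$ with $\inf_n\sigma_n=0$. Let $U_1,U_2,\dots$ be i.i.d. uniform on $[0,1]$, and put $W_n=\min_{i\le n}U_i$. Let $\tau$ be the first $n\ge1$ with $W_n\le\theta_n$, where $\theta_n$ is given by (9). Then $\mathbb P(\tau>n)\le\sigma_n$. Moreover, $W_\tau$ has distribution function $g^\sigma_\infty$, which is continuous and concave.*

*Proof.* Set $W_0=\infty$. We show by induction that $\mathbb P(\tau>n,W_n>t)=u^\sigma_n(t)$ for $t\in[0,1]$. This is clear for $n=0$.

If it holds for $n-1$, then
$$\mathbb P(\tau>n-1,W_n>t)=v(t):=(1-t)u^\sigma_{n-1}(t).$$
The function $v$ is continuous and nonincreasing, with $v(1)=0$. If $\theta_n>0$ then $v(\theta_n)=\sigma_n$, and if $\theta_n=0$ then $v\le\sigma_n$ everywhere. In both cases,
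$$\mathbb P(\tau>n,W_n>t)=v(\max(t,\theta_n))=\min(v(t),\sigma_n)=u^\sigma_n(t).$$

Taking $t=0$ gives $\mathbb P(\tau>n)\le\sigma_n$, so $\tau$ is almost surely finite. Splitting according to the first index with $U_i\le t$ gives
$$\mathbb P(W_\tau\le t)=t\sum_{n\ge0}u^\sigma_n(t)=g^\sigma_\infty(t).$$
Call this function $g$. It is continuous, because $W_\tau$ is one of the $U_i$ and so has no atoms.

Now view this procedure as a sampler with uniform proposals. The set $[0,t-\varepsilon]\cup(t,t+\varepsilon]$ has measure $t$, so Lemma A.1 gives
$$g(t-\varepsilon)+g(t+\varepsilon)-g(t)\le g(t).$$
Thus $g$ is midpoint concave, and hence concave. ∎

Apply the lemma with $\sigma_m=s_m$ for $m<n$ and $\sigma_m=0$ for $m\ge n$. It shows that $g_n$ is concave and nondecreasing, with $g_n(0)=0$ and $g_n(1)=1$. By taking limits and infima, $g_\infty$ and $G$ have the same properties. In particular, $G(t)\ge t$, and $G$ is continuous on $(0,1]$. It may jump at $0$.

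**Lemma A.3 (From sets to curves).** *Let $C:[0,1]\to[0,\infty)$ be concave. If $Q(A)\le C(\widehat P(A))$ for all $A$, then $L_Q\le C$.*

*Proof.* For $0\le\phi\le1$, Jensen's inequality gives
$$\int\phi\,dQ=\int_0^1Q(\phi>z)\,dz\le\int_0^1C\big(\widehat P(\phi>z)\big)\,dz\le C\Big(\int\phi\,d\widehat P\Big).\qquad∎$$

**Lemma A.4 (Scores).** *Let $g$ be continuous and concave on $[0,1]$, with $g(0)=0$, $g(1)=1$ and $g\ge L_Q$. Assume that $g$ is nondecreasing. From $X\sim\widehat P$ and independent randomness, one can construct a uniform variable $U$ with $\mathbb E[g'(U)\mid X]=q(X)$.*

*Proof.* We use the inverse transform coupling of Jourdain and Margheriti (2020), and verify it here. Put $\gamma=g'$ and $\ell=\ell_Q$, and define
$$\psi_+=(\gamma-\ell)_+,\qquad\psi_-=(\ell-\gamma)_+,\qquad\Psi_\pm(v)=\int_0^v\psi_\pm .$$
Then $\Psi_+-\Psi_-=g-L_Q\ge0$, and $\Psi_+(1)=\Psi_-(1)=:\Delta$. Let $V$ be the $Q$-rank of $X$. If $\Delta=0$, take $U=V$.

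Otherwise, for $0<z<\Delta$, let $v_\pm(z)=\min\{v:\Psi_\pm(v)=z\}$. Then $v_+\le v_-$, and $v_\pm$ maps Lebesgue measure on $(0,\Delta)$ to $\psi_\pm(v)\,dv$. In particular, $\psi_\pm(v_\pm(z))>0$ for almost every $z$, and for such $z$,
$$\gamma(v_+)>\ell(v_+)\ge\ell(v_-)>\gamma(v_-). \tag{11}$$

When $\psi_\pm(v)>0$, define the partner $v'=v_\mp(\Psi_\pm(v))$. Given $V=v$, set $U=v'$ with probability
$$\frac{\gamma(v)-\ell(v)}{\gamma(v)-\gamma(v')},$$
and $U=v$ otherwise. When $\gamma(v)=\ell(v)$, set $U=v$. By (11), the displayed ratio lies in $[0,1]$ for almost every $v$ at which it is used. By construction, $\mathbb E[\gamma(U)\mid X,V]=\ell(V)=q(X)$.

For bounded measurable $\varphi$, changing variables on $\{\psi_+>0\}$ and on $\{\psi_->0\}$ gives
$$\mathbb E\varphi(U)-\mathbb E\varphi(V)=\int_0^\Delta\frac{\varphi(v_-)-\varphi(v_+)}{\gamma(v_+)-\gamma(v_-)}\,dz+\int_0^\Delta\frac{\varphi(v_+)-\varphi(v_-)}{\gamma(v_+)-\gamma(v_-)}\,dz=0 .$$
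Both integrals converge absolutely, since the swap probabilities are at most one. Hence $U$ is uniform. ∎

**Lemma A.5 (Assembly).** *Let $\sigma_n\in[0,1]$ satisfy $\inf_n\sigma_n=0$ and $g^\sigma_\infty\ge L_Q$. Then a sampler storing one past draw has output law $Q$ and satisfies $\mathbb P(\tau>n)\le\sigma_n$ for all $n$.*

*Proof.* Score the draws independently by Lemma A.4, with $g=g^\sigma_\infty$. Stop as in Lemma A.2, and return the draw of lowest score.

Let $k_A(U)=\mathbb P(X\in A\mid U)$. The pairs $(X_i,U_i)$ are i.i.d., the index $J$ depends only on the scores, and $U_J=W_\tau$ has density $g'$. Therefore
$$\mathbb P(X_J\in A)=\mathbb E\,k_A(U_J)=\mathbb E[g'(U)k_A(U)]=\mathbb E[g'(U)\mathbf 1_A(X)]=Q(A).\qquad∎$$

## B Proofs for Section 3

### B.1 Proof of Theorem 2

Write $L=L_Q$ and $h_n=h_n(Q)$. Suppose that a sampler meets the budget and outputs $Q$. Lemmas A.1 and A.3 give $L\le G$. They also give $L(t)\le g_n(t)+t\,\mathbb E(\tau-n)_+$, that is, $\mathbb E(\tau-n)_+\ge h_n$.

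Conversely, assume $L\le G$. Then $L\le g_\infty$ and $h_n\le b_n$. By Lemma A.5, it suffices to find $\sigma$ such that
$$0\le\sigma_n\le s_n,\qquad\inf_n\sigma_n=0,\qquad\sum_{m\ge n}\sigma_m\le h_n,\qquad g^\sigma_\infty\ge L. \tag{12}$$

**Case 1: $q$ is bounded.** The function $L(t)/t$ extends continuously to $t=0$. Hence
$$H_n(t)=\frac{L(t)}t-\sum_{m<n}u_m(t)$$
is continuous on $[0,1]$, and $h_n=\max H_n\ge H_n(1)=0$. Let $t_n$ be the largest maximizer of $H_n$, and set $\sigma_n=h_n-h_{n+1}$. Note that $H_{n+1}=H_n-u_n$, and that each $u_n$ is continuous and nonincreasing.

*Step 1: $h_n\to0$.* For $t>0$ we have
$$L(t)/t\le\sum_mu_m(t)\le\sum_mu_m(0).$$
So $\lim_nH_n(t)\le0$ for $t>0$ and, on letting $t\to0$ in this display, also for $t=0$. Dini's theorem applied to $(H_n)_+$ gives $h_n\to0$. Consequently $\sigma_n\to0$ and $\sum_{m\ge n}\sigma_m=h_n$.

*Step 2: the maximizers increase.* For $t\le t_n$,
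$$H_{n+1}(t)=H_n(t)-u_n(t)\le H_n(t_n)-u_n(t_n)=H_{n+1}(t_n).$$
Hence $t_{n+1}\ge t_n$.

*Step 3: locating $\sigma_n$.* We have
$$h_{n+1}\ge H_{n+1}(t_n)=h_n-u_n(t_n),\qquad h_n\ge H_n(t_{n+1})=h_{n+1}+u_n(t_{n+1}).$$
Thus
$$0\le u_n(t_{n+1})\le\sigma_n\le u_n(t_n)\le s_n .$$
By continuity, $\sigma_n=u_n(\vartheta_n)$ for some $\vartheta_n\in[t_n,t_{n+1}]$. With $\vartheta_0=0$, the sequence $(\vartheta_n)$ is nondecreasing.

*Step 4: $g^\sigma_\infty\ge L$.* Fix $t>0$ and put $z_n=u_n(\max(t,\vartheta_n))$. Then $z_0=1$. For $n\ge1$ we have $z_n\le\sigma_n$ and
$$z_n\le(1-t)\,u_{n-1}(\max(t,\vartheta_n))\le(1-t)z_{n-1}.$$
By induction, $u^\sigma_n(t)\ge z_n$.

If $\vartheta_n\le t$ for all $n$, this gives $g^\sigma_\infty(t)\ge g_\infty(t)\ge L(t)$. Otherwise, let $k\ge1$ be the first index with $\vartheta_k>t$. Then
$$g^\sigma_\infty(t)\ge t\sum_{m<k}u_m(t)+t\sum_{m\ge k}\sigma_m=g_k(t)+th_k\ge L(t).$$
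This proves (12).

**Case 2: $q$ is not essentially bounded.** Now $L(t)/t\to\infty$ as $t\to0$, while $g_n(t)\le nt$. So every $h_n$ is infinite, and the third condition in (12) is void. If $\delta:=\inf_ns_n$ is zero, take $\sigma=s$.

Otherwise choose $\eta\in(0,1)$ with $2L(\eta)\le\delta$, and set
$$\sigma_n=\min\big\{s_n,\ \max\big((1-\eta)^n,\,2L(1/n)\big)\big\}.$$
This sequence tends to zero.

For $t\ge\eta$ we have $u_n(t)\le(1-\eta)^n$. By induction $u^\sigma_n(t)=u_n(t)$, and so $g^\sigma_\infty(t)\ge L(t)$.

For $0<t<\eta$, let $N=\lfloor1/t\rfloor$. Then $2L(t)\le1$, and $\sigma_n\ge2L(t)$ for $1\le n\le N$. Hence $u^\sigma_n(t)\ge2L(t)(1-t)^n$ for $0\le n\le N$, and
$$g^\sigma_\infty(t)\ge2L(t)\big(1-(1-t)^{N+1}\big)\ge2(1-e^{-1})L(t)\ge L(t).\qquad∎$$

### B.2 Proof of Theorem 4

Put $\Gamma=G\circ R^{-1}$. It is lower semicontinuous on $[0,1]$ and continuous on $(0,1]$. Its greatest convex minorant $\Phi$ is therefore continuous, agrees with $\Gamma$ at $0$ and $1$, and is affine near each point where $\Phi<\Gamma$. Since $\Phi\ge0=\Phi(0)$, it is nondecreasing.

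Define $L^\star=\Phi\circ R$ on $[0,\bar t]$, and extend it affinely to $[\bar t,1]$ with $L^\star(1)=1$. This function is continuous, with $L^\star(\bar t)=G(\bar t)$. We have $L^\star\le G$: on $[0,\bar t]$ because $\Phi\le\Gamma$, and on $[\bar t,1]$ because $G$ is concave.

*Step 1: $L^\star$ is concave.* Near every $t\in(0,1)$, the function $L^\star$ has an affine majorant that touches it at $t$. Indeed, if $L^\star(t)=G(t)$, take a supporting line of $G$. Otherwise $t\ne\bar t$, and near $t$ the function $L^\star$ is either affine or a nondecreasing affine function of $R$. It is then concave near $t$.

A continuous function with this property is concave. If it were not, then after subtracting a chord it would vanish at the ends of some interval and have a negative minimum inside. At the leftmost minimizer, the touching majorant must be constant. The function is then constant near that point, a contradiction.

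*Step 2: $Q^\star$ is a law with $L_{Q^\star}=L^\star$.* Let $V$ be the $P$-rank of $X$, so that $r(X)=R'(V)$ almost surely. Given $r(X)=y>0$, the variable $R(V)$ is uniform on the possibly degenerate interval
$$I_y=[P(r>y),\,P(r\ge y)].$$
On $I_y$ the map $R^{-1}$ is affine, so $\Gamma$ is concave there. The chord of $\Phi$ over $I_y$ thus lies below $\Gamma$. By maximality, $\Phi$ equals that chord on $I_y$.

It follows that $\Phi'(R(V))=\Phi'(P(r>r(X)))$ almost surely on $\{r(X)>0\}$. Comparing with (6), we get $q^\star(X)=(L^\star)'(V)$ almost surely, including on $\{r(X)=0\}$. The function $(L^\star)'$ is nonnegative and nonincreasing, and integrates to one. This proves the claim. Since $L^\star\le G$, Theorem 2 shows that $Q^\star$ is attainable.

*Step 3: upper bound.* Let $m_\lambda$ be the right side of (8), and let $Q$ be attainable. With $\phi_t(x)=\mathbb P(V\le t\mid X=x)$,
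$$\alpha_\lambda(Q)\le\int\phi_t\,dQ+\lambda\int(1-\phi_t)\,dP\le G(t)+\lambda(1-R(t)).$$
So $\alpha_\lambda(Q)\le m_\lambda$.

*Step 4: $Q^\star$ attains the bound.* By Step 2 and the substitution $p=R(v)$,
$$\alpha_\lambda(Q^\star)=\int_0^1\min(\lambda,\Phi'(p))\,dp=\min_{0\le p\le1}\{\Phi(p)+\lambda(1-p)\}.$$
The last equality holds because $\Phi'$ is nondecreasing. The affine function $p\mapsto m_\lambda-\lambda(1-p)$ lies below $\Gamma$, and hence below $\Phi$. Therefore $\alpha_\lambda(Q^\star)\ge m_\lambda$. ∎

### B.3 Proof of Theorem 1

OBSS is the sampler of Theorem 2 for the attainable law $Q^\star$.

**(i)** We use a classical integral representation (see Liese and Vajda, 2006). Let $\nu$ be the nonnegative measure $f''$ on $(0,\infty)$. For $x\ge0$,
$$f(x)=f'(1)(x-1)+\int_{(0,1]}(y-x)_+\,\nu(dy)+\int_{(1,\infty)}(x-y)_+\,\nu(dy).$$
Consequently,
$$qf(r/q)=f'(1)(r-q)+\int_{(0,1]}(yq-r)_+\,\nu(dy)+\int_{(1,\infty)}(r-yq)_+\,\nu(dy),$$
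which also holds when $q=0$, by our convention. Integrate against $\widehat P$, using Tonelli's theorem and $\int\min(r,yq)\,d\widehat P=y\,\alpha_{1/y}(Q)$. This gives
$$D_f(P\|Q)=\int_{(0,\infty)}\big[\min(1,y)-y\,\alpha_{1/y}(Q)\big]\,\nu(dy). \tag{13}$$
By Theorem 4, $Q^\star$ minimizes the integrand for every $y$.

**(ii)** The law $(Q+Q^\star)/2$ is attainable, by tossing a coin between the two samplers. The map $q\mapsto qf(r/q)$ is convex, and for $r>0$ it is strictly convex where it is finite. Hence $q=q^\star$ almost everywhere on $\{r>0\}$, since otherwise the mixture would contradict (i).

On $\{r=0\}$, the density $q^\star$ is constant and has the same total mass as $q$. Given $0\le\phi\le1$, let $\bar\phi$ be obtained by replacing $\phi$ on $\{r=0\}$ with its $\widehat P$-average there. Then
$$\int\phi\,dQ^\star=\int\bar\phi\,dQ,\qquad\int\phi\,d\widehat P=\int\bar\phi\,d\widehat P.$$
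By (1), $L_{Q^\star}\le L_Q$. Theorem 2 now yields, for all $n\ge1$,
$$\mathbb E(\tau^\star-n)_+=h_n(Q^\star)\le h_n(Q)\le\mathbb E(\tau-n)_+ .$$

Every nondecreasing convex $c$ on the positive integers can be written as $c(m)=c(1)+\sum_{n\ge1}c_n(m-n)_+$ with all $c_n\ge0$. Summing the inequalities with these weights finishes the proof. ∎

### B.4 Proof of Corollary 3

The map $\kappa\mapsto\int\min(\kappa r,K)\,d\widehat P$ is continuous, is at most $1$ at $\kappa=1$, and tends to $K\bar t>1$. So the constant in (2) exists and can be taken with $\kappa\ge1$.

Every attainable density satisfies $q\le K$, by Lemma A.1. For $\lambda\le\kappa$ we have $\min(\lambda r,q_O)=\min(\lambda r,K)$. For $\lambda\ge\kappa$ we have $\alpha_\lambda(Q_O)=1$. So $Q_O$ maximizes every $\alpha_\lambda$, and by (13) it minimizes the squared Hellinger distance. The uniqueness argument in B.3(ii) gives $q_O=q^\star$ on $\{r>0\}$. This set carries all the mass of $Q_O$, so $Q^\star=Q_O$.

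Since $K\le M$, we have $\operatorname{ess\,sup}q_O=K$. Thus $h_1=K-1$ and $\mathbb E\tau^\star=K$.

Let $n\ge2$. With $H_n$ as in B.1,
$$H_n(t)\le\frac{\min(Kt,1)-1+(1-t)^n}{t}=\begin{cases}K-\sum_{m<n}(1-t)^m,&t\le1/K,\\ (1-t)^n/t,&t\ge1/K.\end{cases}$$
The right side has a unique maximum on $[0,1]$, at $t=1/K$, with value $K(1-1/K)^n$. The inequality is strict at that point, because $\widehat P(q_O>0)=\bar t>1/K$ forces $L_{Q_O}(1/K)<1$. Since $H_n$ attains its maximum, $h_n<K(1-1/K)^n$. The variance claim follows from the identity
$$m^2=1+3(m-1)+2\sum_{n\ge2}(m-n)_+ .$$

Finally, suppose $r\ge\mu>0$. Then $\mu<1$ because $M>1$, and $q_O\ge\mu$. Hence
$$L_{Q_O}(t)\le\min\{Kt,\ 1-\mu(1-t)\}.$$
This polygon has one interior vertex, at $1-t=(K-1)/(K-\mu)$. The concave function $1-(1-t)^N$ dominates the polygon as soon as it does so at that vertex, that is, as soon as
$$\Big(\frac{K-1}{K-\mu}\Big)^{N-1}\le\mu .$$
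For such $N$ we have $h_N=0$, so $\tau^\star\le N$ almost surely. ∎

## C Proofs for Section 4

### C.1 An obstruction on three points

**Lemma C.1.** *Let $\widehat P$ have full support on $\{1,2,3\}$, and let $\mathcal Q$ be a set of laws. Suppose there are $Q'\in\mathcal Q$ and $\delta>0$ such that every minimizer $Q$ of $Q(3)$ over $\mathcal Q$ satisfies $Q(1)\le Q'(1)-\delta$. Then, for some $P$, no element of $\mathcal Q$ minimizes all $f$-divergences.*

*Proof.* Take $P=(1-\varepsilon,\varepsilon,0)$ with $0<\varepsilon<\min(\delta/2,1/2)$. For every law $Q$,
$$\alpha_{1/\varepsilon}(Q)=1-Q(3),\qquad|\alpha_1(Q)-Q(1)|\le\varepsilon.$$
A common minimizer $Q$ of all $f$-divergences would maximize both $\alpha_{1/\varepsilon}$ and $\alpha_1$. It would thus minimize $Q(3)$. But then
$$\alpha_1(Q)\le Q'(1)-\delta+\varepsilon<\alpha_1(Q'),$$
a contradiction. ∎

### C.2 Proof of Theorem 5

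Let $n_1<n_2<\cdots$ be the integers $n$ with $c(n+1)>c(n)$, and put $w_k=c(n_k+1)-c(n_k)$. Then
$$\mathbb E\,c(\tau)=\sum_kw_k\,\mathbb P(\tau>n_k).$$
Let $d_k=n_{k+1}-n_k$, with $d_k=\infty$ if $n_k$ is the last jump. For $0<t<1$ and a nonnegative sequence $x$, define
$$\pi_k(t)=1-(1-t)^{d_k},\qquad F_t(x)=1-(1-t)^{n_1}+\sum_k\pi_k(t)x_k .$$
Call $x$ *$t$-admissible* if $x_1\le(1-t)^{n_1}$ and $x_{k+1}\le(1-t)^{d_k}x_k$ for all $k$. We use two facts about a set $A$ with $\widehat P(A)=t$.

**(a)** *For any sampler, the sequence $z_k=\mathbb P(\tau>n_k,\ X_1,\dots,X_{n_k}\notin A)$ is $t$-admissible, and $Q(A)\le F_t(z)$.*

Indeed, (10) gives $y_m\le(1-t)^m$ and $y_{n_k+i}\le(1-t)^iz_k$. It remains to sum over each block.

**(b)** *If $x$ is $t$-admissible, the budget consisting of the constraints $\mathbb P(\tau>n_k)\le x_k$ has $G(t)=F_t(x)$. Some sampler meeting it has $Q(A)=F_t(x)$.*

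Indeed, $u_m(t)=(1-t)^m$ for $m<n_1$, and $u_{n_k+i}(t)=(1-t)^ix_k$ for $0\le i<d_k$. This gives the value of $G(t)$. Let $Q$ have constant density on $A$ and on its complement, with $Q(A)=G(t)\ge t$. Then $L_Q$ interpolates $G$ linearly at $0,t,1$. So $L_Q\le G$, and Theorem 2 applies.

**The listed costs are universal.** The first form is a tail constraint, so Theorem 1 applies.

For the second form, $n_k=n+(k-1)d$ and $w_k=w$. Choose $\theta\in(0,1)$ with $w\sum_k(1-\theta)^{n_k}=B$, and consider the tail budget $x_k=(1-\theta)^{n_k}$. Every sampler meeting it has expected cost at most $B$.

For $t\ge\theta$, this budget has $G(t)=1$. For $0<t<\theta$, fact (b) gives
$$G(t)=1-(1-t)^n+\big(1-(1-t)^d\big)B/w .$$
By (a), every sampler of expected cost at most $B$ satisfies $Q(A)\le G(\widehat P(A))$ for all $A$. By Lemma A.3 and Theorem 2, the cost constraint and the tail budget therefore allow the same output laws. Theorem 1 applies again.

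**No other cost is universal.** Let $c$ be of neither form, so that it has at least two jumps. We verify the hypothesis of Lemma C.1 for the set of laws attainable at expected cost at most $B$, with a suitable $B$ and $\widehat P$.

*Case 1: $B:=\sum_kw_k(1-\theta)^{n_k}$ is finite for some $\theta\in(0,1)$.*

Suppose that $\pi_k(t)/w_k$ were independent of $k$ for all $t\in(0,\theta)$. These are polynomials in $1-t$. Comparing coefficients shows that all $w_k$ are equal and all $d_k$ are equal. Since $d_1$ is finite, $c$ would have the second form. Hence there are $t\in(0,\theta)$ and indices $i,j$ with
$$\pi_i(t)/w_i>\pi_j(t)/w_j.$$

Take $\widehat P=(t,\theta-t,1-\theta)$. The sequence $x^\circ_k=(1-\theta)^{n_k}$ is positive and satisfies every $t$-admissibility inequality strictly. Increase its $i$th term by $\eta/w_i$ and decrease its $j$th term by $\eta/w_j$. For small $\eta>0$, this preserves admissibility and the value of $\sum_kw_kx_k$, and it increases $F_t$ by some $\delta>0$. By (b), a sampler of cost at most $B$ has
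$$Q'(1)=F_t(x^\circ)+\delta.$$

Waiting for the first draw in $\{1,2\}$ costs exactly $B$ and gives $Q(3)=0$. Any sampler with $Q(3)=0$ must continue as long as it has seen only the point $3$, so it has $\mathbb P(\tau>n_k)\ge x^\circ_k$. The cost bound forces equality for every $k$. By (a), such a sampler has $Q(1)\le F_t(x^\circ)=Q'(1)-\delta$, as required.

*Case 2: $\sum_kw_k(1-\theta)^{n_k}=\infty$ for all $\theta\in(0,1)$.*

Take $\widehat P=(1/2,3/8,1/8)$ and $B=w_12^{-n_1}$. The sequence $(2^{-n_1},0,0,\dots)$ is $\tfrac12$-admissible. By (b), a sampler of cost at most $B$ has
$$Q'(1)\ge1-2^{-n_1-1}.$$

Consider a sampler that minimizes $Q(3)$ at cost at most $B$. We claim that $\mathbb P(\tau>n_1)\le8^{-n_1}$. Let $z$ be the sequence in (a) for $A=\{1,2\}$. It is $\tfrac78$-admissible, so $z_1\le8^{-n_1}$.

If the claim fails, then $z_1<\mathbb P(\tau>n_1)$, and hence $\sum_kw_kz_k<B$. At least one admissibility inequality for $z$ is strict, since otherwise $z_k=8^{-n_k}$ for all $k$ and this sum would diverge. Slightly increase the term that this inequality bounds from above. The sequence stays admissible, its cost stays below $B$, and $F_{7/8}$ strictly increases. By (a) and (b), this yields a sampler with a smaller $Q(3)$, a contradiction.

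By the claim,
$$Q(1)\le1-2^{-n_1}+\mathbb P(\tau>n_1)\le1-\tfrac34\,2^{-n_1}\le Q'(1)-2^{-n_1-2}.$$
Lemma C.1 applies in both cases. ∎

### C.3 Proof of Proposition 6

Let $\widehat P$ be uniform on $\{1,2,3\}$. For a sampler with $\tau\le2$ and $J=\tau$, put $a_i=\mathbb P(\tau=1\mid X_1=i)$. Then
$$Q(i)=\frac13\Big(a_i+1-\frac{a_1+a_2+a_3}{3}\Big).$$
The unique minimizer of $Q(3)$ is $a=(1,1,0)$, which gives $Q(1)=4/9$. The choice $a=(1,0,0)$ gives $Q'(1)=5/9$. Lemma C.1 applies with $\delta=1/9$. ∎
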